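# Anchored calibration for entrywise estimation in the Rasch model at every sampling rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Rasch model, $n$ users of unknown ability answer $m$ items of unknown difficulty, and each response is observed with probability $p$. For bounded parameters, Yang and Ma obtained $\ell_\infty$ error $O(\sqrt{\log n/(np)})$ for the item parameters when $mp\ge2$ and $np\gtrsim\log^3n$. We remove both conditions and show that the minimax $\ell_\infty$ error, capped at one, has order
$$
\sqrt{\frac{\log m}{np}}+\min\left\{\sqrt{\frac{\log (2L)}{D}},\ e^{-\Theta(\ell)}\right\}.
$$
Here $D=np\min\{1,mp\}$, $L=\min\{m,\log(e+D)\}$, and $\ell$ is an explicit measure of the longest tests in the sample. The first term can dominate even when almost no item is ever answered together with another, in which case all pairing and conditional likelihood methods are inconsistent. For short tests and many items, we also find the exact leading constant when the first term dominates. It equals that of an oracle who knows the ability distribution.

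## 1 Introduction

The Rasch model (Rasch, 1960) explains binary test responses by one ability per user and one difficulty per item. User $t$ fails item $i$ with probability $\sigma(\theta_i^\star-\zeta_t^\star)$, where $\sigma(s)=1/(1+e^{-s})$. We study the simultaneous estimation of all item parameters when each response is observed independently with probability $p$.

The benchmark is Theorem 1 of Yang and Ma (2024). Their random pairing maximum likelihood estimator (RP-MLE) splits each user's responses into disjoint pairs and fits a Bradley–Terry–Luce (BTL) model to the pairs with unequal responses. Let $\log\kappa_1=\max_{i,j}|\theta_i^\star-\theta_j^\star|$ and $\log\kappa_2=\max_{t,i}|\zeta_t^\star-\theta_i^\star|$. If $mp\ge2$, $np\ge C\kappa_1^4\kappa_2^5\log^3n$ and $m\le n^{O(1)}$, then with probability $1-O(n^{-10})$,
$$
\|\widehat\theta-\theta^\star\|_\infty\le C\kappa_1\kappa_2^{1/2}\sqrt{\frac{\log n}{np}}.\tag{1}
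$$
This theorem and its successors leave two issues open.

- **Very short tests.** When $mp$ is small, most active users give a single response. Pairing discards these responses, and the item comparison graph can fall apart.
- **The cost of eliminating abilities.** Even for $mp\ge2$, pairing and conditioning discard a constant fraction of the information. It is unclear whether an unknown ability distribution makes this loss unavoidable.

Both are part of one question.

*What is the best possible entrywise error in the Rasch model at an arbitrary sampling rate?*

### 1.1 Main contributions

Abilities are fixed before responses are sampled, so every item sees a random sample of the same population. The failure rate of item $i$ therefore estimates $F(\theta_i^\star)$ for one unknown increasing analytic function $F$. Single responses contribute fully to this estimate. Our method, *anchored calibration*, learns $F^{-1}$ from a few carefully chosen items.

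- Theorem 1 gives a finite sample $\ell_\infty$ bound with no condition relating $n$, $m$ and $p$. For bounded $\kappa_1,\kappa_2$ it contains the rate (1).
- Theorem 2 gives a lower bound of the same form. The two theorems yield a necessary and sufficient condition for uniform entrywise consistency.
- Theorem 3 determines the optimal leading constant for short tests, including the setting $2\le mp=O(1)$ of (1). Not knowing the ability distribution costs nothing to first order.

### 1.2 Prior art

**Entrywise guarantees.** Nguyen and Zhang (2023) analyze a spectral estimator under $mp\gtrsim\log n$ and prove a lower bound of order $(np)^{-1/2}$. Peng et al. (2025) treat the joint MLE when $m\asymp n$ and $mp\gtrsim\log m$. Yang and Ma (2026, Corollary 3.4) combine random pairing with Rank Centrality. They weaken the requirement on $np$ to $np\gtrsim\kappa_2^2\log n+\kappa_1^2\kappa_2\log m$ and obtain error $\kappa_1\sqrt{\kappa_2\log^3m/(np)}$, still assuming $mp\ge2$.

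**Marginal information.** Converting item proportions to difficulties is classical when abilities are normal (Cohen, 1979). Eggen and Verhelst (2006) compare the information in conditional and marginal likelihoods for incomplete designs. Cui and Xu (2026) study marginal likelihood when each user gives a growing number of responses. Here the abilities are arbitrary and the mean number of responses per user may vanish. Ranking by raw scores is analyzed for pairwise comparisons by Shah and Wainwright (2018).

**Tools.** The pairing reduction is due to Yang and Ma (2024). Box-constrained BTL likelihoods are studied by Hajek, Oh and Xu (2014). Our anchors come from the power trick for norming sets of Bloom, Bos, Calvi and Levenberg (2012) and the barycentric spanners of Awerbuch and Kleinberg (2008). Moment descriptions of mixing distributions appear in Lindsay, Clogg and Grego (1991) and Tian, Kong and Valiant (2017). We also use moment-matching priors (Lepski, Nemirovski and Spokoiny, 1999), bounded size-bias couplings (Ghosh and Goldstein, 2011), and Le Cam's one-step correction.

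**Notation.** We write $[m]=\{1,\dots,m\}$, $\wedge$ and $\vee$ for minimum and maximum, and $\|v\|_m=\|v\|_2/\sqrt m$. The real polynomials of degree at most $r$ form the space $\mathcal P_r$. For a probability measure $G$, let $F_G(s)=\int\sigma(s-z)\,dG(z)$.

## 2 Problem setup and new estimators

### 2.1 Problem setup

We use the model of Yang and Ma (2024). Let $m\ge2$, $n\ge32$ and $0<p\le1$. The variables $A_{ti}\sim\mathrm{Bernoulli}(p)$ and $X_{ti}\sim\mathrm{Bernoulli}(\sigma(\theta_i^\star-\zeta_t^\star))$ are all independent. We observe every $A_{ti}$, and we observe $X_{ti}$ when $A_{ti}=1$. User $t$ gives $m_t=\sum_iA_{ti}$ responses.

For $\kappa>1$, let $\Theta_\kappa$ consist of all $(\theta^\star,\zeta^\star)$ with $\mathbf 1^\top\theta^\star=0$ and $\kappa_1\vee\kappa_2\le\kappa$. Put $b=\log\kappa$ and $a=2b+1$. All parameters then lie in $[-b,b]$. Define
$$
\lambda=mp\wedge1,\qquad D=np\lambda,\qquad L=m\wedge\log(e+D),\qquad \ell=\frac{\log n}{\log(\lambda^{-1}\log n)}.
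$$
An item receives $np$ responses on average, and order $D$ of them can be paired. When $mp\le1$, the longest tests have $O(1+\ell)$ items.

### 2.2 Anchored calibration estimator

We compute three statistics from a batch of users.

The *score* $\widehat u_i$ is the mean observed response to item $i$. It estimates $u_i=F_G(\theta_i^\star)$, where $G$ is the empirical ability distribution of the batch. Empty averages and other undefined estimates are set to zero.

For the *pair counts*, split each user's responses uniformly at random into $\lfloor m_t/2\rfloor$ disjoint pairs. Let $N_{ij}$ count the pairs with response 1 on item $i$ and response 0 on item $j$.

For a subspace $V\subset\mathbb R^m$ containing $\mathbf 1$, the *pilot on $V$* is
$$
\widetilde\theta\in\operatorname*{arg\,min}_{\theta\in V,\ \mathbf 1^\top\theta=0,\ \|\theta\|_\infty\le a}\mathcal L(\theta),\qquad \mathcal L(\theta)=\sum_{i\ne j}N_{ij}\log(1+e^{\theta_j-\theta_i}).
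$$
The pilot only needs to be accurate on average over items.

Given real points $s_1,\dots,s_m$, call $T\subset[m]$ an *anchor set of degree $r$* if
$$
|T|\le5r^2\quad\text{and}\quad\max_{i\in[m]}|q(s_i)|\le2\max_{i\in T}|q(s_i)|\quad\text{for all }q\in\mathcal P_r.
$$
Lemma 2 constructs such a set for any points.

**Algorithm 1 (Anchored calibration).** Split the users into two halves.

1. From the first half, compute the scores and an anchor set $T$ of degree $r$ for them.
2. From the second half, compute estimates $\bar\theta_i$, $i\in T$, by Algorithm 2 or 3.
3. Find $\widehat q\in\mathcal P_r$ minimizing $\max_{i\in T}|q(\widehat u_i)-\bar\theta_i|$.
4. Return $\widehat\theta_i=\widehat q(\widehat u_i)$, clipped to $[-b,b]$, for all $i\in[m]$.

**Estimating anchors from pairs.** If the anchors take part in enough pairs, we estimate them directly.

**Algorithm 2.** Split the available users into two halves.

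1. From the first half, compute the pilot $\widetilde\theta$ on $\mathbb R^m$.
2. Using the pair counts of the second half, return $\bar\theta_i=\log\big(\sum_jN_{ij}e^{\widetilde\theta_j}/\sum_jN_{ji}\big)$, clipped to $[-b,b]$.

**Estimating anchors from moments.** Otherwise, we learn the ability distribution from the rare users with many responses. These users need not have answered any anchor.

**Algorithm 3.** Fix $k\ge1$ and split the $n$ available users into two halves.

1. From the first half, compute the scores. For $j\in[k]$, let $\widehat M_j$ be the mean of $\binom{Z_t}{j}/\binom{m_t}{j}$ over its users with $m_t\ge k$, where $Z_t$ counts the user's zero responses.
2. Group the items by dividing the score range $[0,1]$ into $\lceil n^{1/10}\rceil$ equal bins. From the second half, compute the pilot $\widetilde\theta$ on the vectors that are constant within groups. Put $\widetilde\Phi(z)=m^{-1}\sum_i\sigma(z-\widetilde\theta_i)$.
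3. Find a probability measure $\widehat G$ on $n^{-1}\mathbb Z\cap[-a,a]$ minimizing $\max_{j\in[k]}|\int\widetilde\Phi^j\,d\widehat G-\widehat M_j|$.
4. Return $\bar\theta_i=\arg\min_{|s|\le b}|F_{\widehat G}(s)-\widehat u_i|$.

The pilot is a convex program, and the polynomial and moment fits are linear programs.

## 3 Main results

### 3.1 $\ell_\infty$ error bounds and top-$K$ recovery

Let $\Delta_K$ be the gap between the $K$th and $(K+1)$th largest item parameters. The first theorem is proved in Appendix A, which also specifies the tuning.

**Theorem 1.** *There are $c_1,C_1>0$ depending only on $\kappa$, with $C_1$ and $1/c_1$ at most polynomial in $\kappa$, for which the following holds. Let $(\theta^\star,\zeta^\star)\in\Theta_\kappa$ and $\delta\in[n^{-10},1/2]$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\|\widehat\theta-\theta^\star\|_\infty\le C_1\left(\sqrt{\frac{\log(m/\delta)}{np}}+\min\left\{\sqrt{\frac{\log(L/\delta)}{D}},\ e^{-c_1\ell}\right\}\right).\tag{2}
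$$
*Moreover, the $K$ largest scores identify the top-$K$ items with probability at least $1-\delta$ if $np\ge C\kappa^2\log(m/\delta)/\Delta_K^2$, where $C$ is universal.*

**Minimax optimality.** Every term in (2) is needed, including the iterated logarithm in $\log L$. Appendix C proves the following.

**Theorem 2.** *There are $c_2,C_2>0$ depending only on $\kappa$ such that every estimator satisfies, with probability at least $1/4$ at some point of $\Theta_\kappa$,*
$$
\|\widehat\theta-\theta^\star\|_\infty\ge c_2\left[1\wedge\left(\sqrt{\frac{\log m}{np}}+\min\left\{\sqrt{\frac{\log(2L)}{D}},\ e^{-C_2\ell}\right\}\right)\right].\tag{3}
$$
*If the estimator ignores the responses of users with $m_t=1$, the right side can be replaced by $c_2\big(1\wedge\sqrt{\log m/D}\big)$.*

At fixed confidence, (2) and (3) differ only by constant factors and by the constant in the exponent. Thus, for fixed $\kappa$, **uniform entrywise consistency is possible if and only if**
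$$
np/\log m\to\infty\qquad\text{and}\qquad D\vee\ell\to\infty.
$$
The condition $\ell\to\infty$ means $mp\ge n^{-o(1)}$.

**Sampling regimes.** Fix $\kappa$ and $\delta$.

- If $mp\gtrsim\log(2L)/\log m$, the minimax rate is $1\wedge\sqrt{\log m/(np)}$.
- That rate can persist much further. Take $np=\log^3m$ and $mp=e^{-\sqrt{\log m}}$. Then $\ell\sim\sqrt{\log m}$, so the first term of (2) dominates. Yet $D\to0$, so all but a vanishing fraction of the items are never answered together with another item.
- If $mp\le n^{-\gamma}$ for a fixed $\gamma>0$, then $\ell\le1/\gamma$. The rate is $1\wedge\big(\sqrt{\log m/(np)}+\sqrt{\log(2L)/(nmp^2)}\big)$.

**Comparison with Yang and Ma (2024, 2026).** For $mp\ge2$, $m\le n^{O(1)}$ and $\delta=n^{-10}$, Theorem 1 gives the rate in (1) without assuming $np\gtrsim\log^3n$. Below $mp=2$, the gain cannot come from a better analysis of their estimators. The last claim of Theorem 2 applies to RP-MLE, random-pairing Rank Centrality, pairwise pseudo-likelihood and the conditional MLE. All are inconsistent in the second example above.

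Our improvement concerns $n$, $m$ and $p$. We use a known bound $\kappa$ and do not optimize the dependence on it, so (1) may be smaller when it applies and $\kappa$ grows.

### 3.2 The sharp leading constant

Consider a user with ability $\zeta\sim G$ who answers item $i$, and answers each other item with probability $p$. Let the *record* $O$ list those other items and their responses. Define
$$
P_O(s)=\mathbb E[\sigma(s-\zeta)\mid O],\qquad I_i=\mathbb E\,\frac{P_O'(\theta_i^\star)^2}{P_O(\theta_i^\star)(1-P_O(\theta_i^\star))}.\tag{4}
$$
This is the Fisher information for $\theta_i^\star$ per response when $G$ and all other item parameters are known. The next theorem is proved in Appendix D.

**Theorem 3.** *Fix $\kappa>1$, $\tau\in(0,1)$ and a distribution $G$ on $[-b,b]$. Let $n\to\infty$ with $mp=O(1)$, $\log\log n=o(\log m)$ and $\varepsilon_n:=\sqrt{\log m/(np)}\to0$.*

*(a) Suppose that*
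$$
\min\big\{\sqrt{\log(2L)/D},\ e^{-c_1\ell/2}\big\}=o(\varepsilon_n).\tag{5}
$$
*There is an estimator, not using $G$, such that along every sequence in $\Theta_\kappa$ whose empirical ability distribution converges weakly to $G$,*
$$
\mathbb P\left(|\widehat\theta_i-\theta_i^\star|\le(1+\tau)\sqrt{\frac{2\log m}{npI_i}}\ \text{ for all }i\right)\to1.
$$

*(b) Let the abilities be independent draws from $G$, and let $\theta^\star\in[-b,b]^m$ be centered. Consider any estimator, even one that knows $G$ and $\theta^\star$. There is $\theta$ with $\|\theta-\theta^\star\|_\infty=O(\varepsilon_n)$ and average entry $o(\varepsilon_n)$ such that*
$$
\mathbb P_\theta\left(|\widehat\theta_i-\theta_i|\le(1-\tau)\sqrt{\frac{2\log m}{npI_i}}\ \text{ for all }i\right)\to0.
$$

Recentering in (b) shifts all parameters by $o(\varepsilon_n)$, so it does not affect the constant.

**The gain when $mp\ge2$.** Condition (5) is automatic when $mp$ is bounded below. For example, if all parameters are zero, then $I_i=1/4$. Conditioning on the total score of a user with $k$ responses leaves information $(1-1/k)/4$ per response. At $mp=2$, the conditional likelihood therefore retains a limiting fraction $(1+e^{-2})/2\approx0.57$ of $I_i$. A single random pairing retains at most one half. Theorem 3 recovers all of it.

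## 4 Discussion

With random sampling, entrywise estimation reduces to estimating item scores and calibrating one analytic curve. Three questions remain.

- **The exponent.** We do not identify the best constant in $e^{-\Theta(\ell)}$. Where this term dominates and $\ell\to\infty$, we determine the order of the logarithm of the minimax error only.
- **Growing $\kappa$.** The optimal joint dependence on $\kappa$ and $mp$ is not addressed here.
- **Simpler estimators.** Our procedures split the sample and have not been tested numerically. Nonparametric marginal maximum likelihood is a natural candidate for the same guarantees.

## A Analysis

Constants $c,C>0$ depend only on $\kappa$ and may change between lines. In Appendices A and B, $C$ and $1/c$ are at most polynomial in $\kappa$. For $x\ge\log2$, "with confidence $x$" means with probability $1-O(e^{-x})$, where the implied constant is universal. Adding a constant to $x$ absorbs that factor.

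Our estimates lie in $[-b,b]$, so an error bound needs proof only when it is below a small constant. Two concentration results, Lemmas 6 and 7, are in Appendix E.

### A.1 Reduction to the anchors

Let $\Omega=\{s\in\mathbb C:|\Re s|<a+1,\ |\Im s|<1\}$. Let $\mathcal H$ be the class of holomorphic functions on $\Omega$ that are bounded by one and real on the real axis. For real $s$, it contains $z\mapsto\sigma(\pm(s-z))$, and it is closed under products. Put $c_0=\sigma'(2a+1)/2$.

We use Bernstein's theorem (Trefethen, 2013, Theorem 8.1): a function that is holomorphic and bounded by one inside the ellipse $\{(w+w^{-1})/2:|w|=\varrho\}$, $\varrho>1$, has $j$th Chebyshev coefficient at most $2\varrho^{-j}$ in absolute value.

**Lemma 1.** *Let $G$ be a probability measure on $[-a,a]$, and let $J$ be the real $c_0/2$-neighborhood of $F_G([-a,a])$. For $\varphi\in\mathcal H$, the function $h=\varphi\circ F_G^{-1}$ is defined and $C$-Lipschitz on $J$. For each $r\ge1$, there is $q\in\mathcal P_r$ with $\sup_J|q-h|\le Ce^{-cr}$ whose coefficients have absolute sum at most $e^{Cr}$.*

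*Proof.* Since $\sigma'(s)=(2+2\cosh s)^{-1}$, for real $v$ and $|y|\le1$ we have
$$
\Re\,\sigma'(v+iy)\ge\frac{2+2\cosh v\cos y}{(2+2\cosh v)^2}\ge\frac{\sigma'(v)}2.
$$
Thus $\Re F_G'\ge c_0$ on the convex set $\overline\Omega$, and $|F_G(s)-F_G(s')|\ge c_0|s-s'|$ there. By Rouché's theorem, $F_G(\Omega)$ contains the open disc of radius $c_0$ about $F_G(s)$ for each $s\in[-a,a]$. Hence $h$ is holomorphic and bounded by one within distance $c_0/2$ of $J$. Cauchy's estimate gives the Lipschitz bound.

Note that $c_0\le|J|\le2$ and $J\subset[-1,2]$. Rescale $J$ to $[-1,1]$ and apply Bernstein's theorem with $\varrho=1+c_0/4$. The truncated Chebyshev series has the stated error. The $j$th Chebyshev polynomial has absolute coefficient sum at most $3^j$, and the rescaling has coefficients at most $C$. This gives the last claim. ∎

**Lemma 2.** *Any points $s_1,\dots,s_m$ have an anchor set $T$ of every degree $r\ge1$. If $\widehat q\in\mathcal P_r$ minimizes $\max_{i\in T}|q(s_i)-y_i|$, then for all $q\in\mathcal P_r$,*
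$$
\max_{i\in[m]}|\widehat q(s_i)-q(s_i)|\le4\max_{i\in T}|y_i-q(s_i)|.\tag{6}
$$

*Proof.* Put $d=r(r+3)$ and $v_i=(1,s_i,\dots,s_i^d)$. Choose a basis $\{v_i:i\in T\}$ of their span in which every $v_i$ has coefficients in $[-2,2]$. A basis of maximal volume has this property by Cramer's rule, and the algorithm of Awerbuch and Kleinberg (2008) finds a suitable basis efficiently. Then $|T|\le d+1\le5r^2$. Applying the representation to $q^{r+3}\in\mathcal P_d$ gives
$$
|q(s_i)|^{r+3}\le2(d+1)\max_{j\in T}|q(s_j)|^{r+3}.
$$
Since $2(d+1)\le2^{r+3}$, $T$ is an anchor set. On $T$, optimality bounds $|\widehat q-q|$ by $2\max_{i\in T}|y_i-q(s_i)|$, and (6) follows. ∎

### A.2 Accuracy on a fixed set of items

The following result is proved in Appendix B.

**Proposition 1.** *Let $n\ge16$ and $\delta\in[n^{-20},1/2]$. Fix a nonempty $T\subset[m]$ and put $x=\log(|T|/\delta)$. For a constant $c_*>0$, the choice between Algorithms 2 and 3 in Section B.4 gives, with probability at least $1-\delta$,*
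$$
\max_{i\in T}|\bar\theta_i-\theta_i^\star|\le C\left(\sqrt{\frac x{np}}+\min\left\{\sqrt{\frac xD},\ e^{-c_*\ell}\right\}\right).
$$

### A.3 Proof of Theorem 1

Set $c_1=c_*/2$, and let $\varepsilon$ be the expression in parentheses in (2). Take $r=\lceil C_0\log(e+1/\varepsilon)\rceil$ for a sufficiently large constant $C_0$. We may assume $\varepsilon\le c$.

Let $G$ be the empirical ability distribution of the first half. By Lemma 6 and a union bound, with probability at least $1-\delta/2$,
$$
\max_i|\widehat u_i-F_G(\theta_i^\star)|\le C\sqrt{\log(m/\delta)/(np)},\tag{7}
$$
with $C$ universal. All scores then lie in $J$. Lemma 1 with $\varphi(s)=s/(a+2)$ gives $q\in\mathcal P_r$ such that $\max_i|q(\widehat u_i)-\theta_i^\star|\le C\varepsilon$.

Condition on the first half, which fixes $T$. Apply Proposition 1 to the second half at level $\delta/2$. Halving $n$ reduces each of $np$, $D$ and $\ell$ by a factor of at most two.

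We always have $|T|\le m$. If the minimum in (2) is its first entry, then $r\le C\log(e+D)$, so $|T|\le CL^2$ and $\log(2|T|/\delta)\le C\log(L/\delta)$. Whichever entry is the minimum, we obtain $\max_{i\in T}|\bar\theta_i-\theta_i^\star|\le C\varepsilon$. Now (6) gives $\max_i|\widehat q(\widehat u_i)-\theta_i^\star|\le C\varepsilon$, and clipping cannot increase the error.

Finally, $F_G'\ge1/(4\kappa)$ between any two item parameters. The population scores therefore have a gap of at least $\Delta_K/(4\kappa)$ at rank $K$, and (7) proves the recovery claim. ∎

## B Proof of Proposition 1

### B.1 The pilot

We have
$$
\mathbb E\lfloor m_t/2\rfloor\asymp\mathbb E[m_t\mathbf 1\{m_t\ge2\}]=mp\big(1-(1-p)^{m-1}\big)\asymp mp\lambda.
$$
By symmetry, a given user pairs two given items with probability of order $p\lambda/m$. A paired response equals $(1,0)$ with probability $\sigma(\theta_i^\star-\zeta_t^\star)\sigma(\zeta_t^\star-\theta_j^\star)$. Hence, for $i\ne j$,
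$$
cD/m\le\mathbb EN_{ij}\le CD/m,\qquad \mathbb EN_{ij}=e^{\theta_i^\star-\theta_j^\star}\,\mathbb EN_{ji}.\tag{8}
$$

**Lemma 3.** *Fix a subspace $V\ni\mathbf 1$ of dimension $d$ and a vector $\theta^\circ\in V\cap[-b,b]^m$. With confidence $x$, the pilot on $V$ satisfies*
$$
\|\widetilde\theta-\theta^\star\|_m\le C\left(\|\theta^\circ-\theta^\star\|_m+\sqrt{\frac{d+x}{mD}}\right).
$$

*Proof.* Center $\theta^\circ$. This makes it feasible and does not increase its distance to $\theta^\star$. Put
$$
h=\widetilde\theta-\theta^\circ,\qquad E=mD\|\theta^\circ-\theta^\star\|_m^2+d+x,\qquad Q(v)=\sum_{i\ne j}N_{ij}(v_i-v_j)^2.
$$
By (8), $\mathbb EQ(v)\asymp mD\|v\|_m^2$ for centered $v$. Expanding $\mathcal L(\widetilde\theta)\le\mathcal L(\theta^\circ)$ about $\theta^\star$ gives
$$
cQ(\widetilde\theta-\theta^\star)\le Q(\theta^\circ-\theta^\star)+|\langle\nabla\mathcal L(\theta^\star),h\rangle|.\tag{9}
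$$
Lemma 7 gives $Q(\theta^\circ-\theta^\star)\le CE$ with confidence $x$.

Condition on the pairs and on which of them have unequal responses. Their outcomes are independent BTL comparisons. Thus $\langle\nabla\mathcal L(\theta^\star),v\rangle=\sum_e\xi_e(v_{i_e}-v_{j_e})$, summed over these pairs, where the $\xi_e\in[-1,1]$ are independent and centered. The vectors $(v_{i_e}-v_{j_e})_e$, $v\in V$, form a space of dimension at most $d$. Hoeffding's inequality on a $1/2$-net of its unit sphere gives, with confidence $x$,
$$
|\langle\nabla\mathcal L(\theta^\star),v\rangle|\le C\sqrt{(d+x)Q(v)}\quad\text{for all }v\in V.
$$
Together with (9) and the triangle inequality for $\sqrt Q$, this yields $Q(h)\le CE$.

It remains to compare $Q$ with its mean. Let $s^2=AE/(mD)$ for a large constant $A$. Equip the centered vectors of $V$ with the norm $(\|v\|_m/s)\vee(\|v\|_\infty/(2a))$. Its unit ball $\mathcal B$ has a $1/8$-net of size at most $17^d$. By polarization, the supremum of the absolute value of a quadratic form on $\mathcal B$ is at most twice its maximum on the net. Lemma 7 and a union bound therefore give, with confidence $x$,
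$$
\sup_{\mathcal B}|Q-\mathbb EQ|\le C\big(\sqrt{AE(d+x)}+d+x\big)\le C\sqrt A\,E.
$$
If $\|h\|_m>s$, then $sh/\|h\|_m\in\mathcal B$, so $Q(h)\ge(cA-C\sqrt A)E$. For large $A$, this contradicts $Q(h)\le CE$. Hence $\|h\|_m\le s$. ∎

### B.2 Estimation from pairs

**Lemma 4.** *With confidence $x$, Algorithm 2 satisfies $\max_{i\in T}|\bar\theta_i-\theta_i^\star|\le C\big(1\wedge\sqrt{(x+\log|T|)/D}\big)$.*

*Proof.* We may assume $x+\log|T|\le cD$. Lemma 3 with $\theta^\circ=\theta^\star$ gives $\|\widetilde\theta-\theta^\star\|_m\le C\sqrt{x/D}$. Condition on $\widetilde\theta$, and write $U_i=\sum_jN_{ij}e^{\widetilde\theta_j}$ and $U_i'=\sum_jN_{ji}$. Both means have order $D$. By (8),
$$
\frac{\mathbb EU_i}{\mathbb EU_i'}=e^{\theta_i^\star}\sum_j\frac{\mathbb EN_{ji}}{\mathbb EU_i'}\,e^{\widetilde\theta_j-\theta_j^\star}.
$$
The weights sum to one and are at most $C/m$. The logarithm of this ratio is thus within $C\|\widetilde\theta-\theta^\star\|_m$ of $\theta_i^\star$. By Lemma 7, $U_i$ and $U_i'$ have relative errors at most $C\sqrt{(x+\log|T|)/D}$ simultaneously on $T$. ∎

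### B.3 Estimation from moments

**Lemma 5.** *Let $1\le k\le m$ and $\pi_k=\mathbb P(m_t\ge k)$. Let $G$ be the empirical ability distribution of the first half in Algorithm 3, and put*
$$
\rho=\sqrt{\frac x{np}}+n^{-1/10}+\sqrt{\frac{n^{1/10}+x}{mD}}.
$$
*With confidence $x$,*
$$
\sup_{\varphi\in\mathcal H}\left|\int\varphi\,d(\widehat G-G)\right|\le C(\rho+e^{-ck})+e^{Ck}\left(\frac1m+\sqrt{\frac x{n\pi_k}}\right).\tag{10}
$$

*Proof.* We may assume $\rho\le c$. Integrating the tail bound in Lemma 6 gives $\mathbb E\exp(cnp(\widehat u_i-u_i)^2)\le4$. Jensen's and Markov's inequalities then give $\|\widehat u-u\|_m\le C\sqrt{x/(np)}$ with confidence $x$.

For each item, clip the midpoint of its bin to $F_G([-b,b])$ and apply $F_G^{-1}$. The resulting vector $\theta^\circ$ is constant within groups, and $|\theta_i^\circ-\theta_i^\star|\le C(|\widehat u_i-u_i|+n^{-1/10})$. Conditionally on the first half, Lemma 3 gives $\|\widetilde\theta-\theta^\star\|_m\le C\rho$.

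Let $\Phi(z)=m^{-1}\sum_i\sigma(z-\theta_i^\star)$. Lemma 1 applies to $\Phi$, with the empirical item distribution as the mixing measure. Let $J$ be the corresponding interval. Since $\sup_{\mathbb R}|\widetilde\Phi-\Phi|\le C\rho\le c_0/2$ and $a\ge b+1$,
$$
\Phi([-b,b])\subset\widetilde\Phi([-a,a])\subset J.\tag{11}
$$

Given $m_t\ge k$, the mean of $\binom{Z_t}{j}/\binom{m_t}{j}$ is the average of $\prod_{l=1}^j\sigma(\zeta_t^\star-\theta_{i_l}^\star)$ over tuples of distinct items. Allowing repetitions changes this average by at most $j^2/m$ and turns it into $\Phi(\zeta_t^\star)^j$. By Lemma 6,
$$
\max_{j\in[k]}\left|\widehat M_j-\int\Phi^j\,dG\right|\le\nu:=\frac{k^2}m+C\sqrt{\frac{x+\log k}{n\pi_k}}.
$$
By (11), we may push $G$ forward under $\widetilde\Phi^{-1}\circ\Phi$ and round to the grid. This gives a feasible measure with objective at most $\nu+k/n$. Therefore
$$
\max_{j\in[k]}\left|\int\widetilde\Phi^j\,d\widehat G-\int\Phi^j\,dG\right|\le2\nu+k/n.\tag{12}
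$$

For $\varphi\in\mathcal H$, take $h=\varphi\circ\Phi^{-1}$ and $q\in\mathcal P_k$ from Lemma 1. On $[-a,a]$, the function $\varphi=h\circ\Phi$ is within $Ce^{-ck}$ of $q\circ\Phi$, and within $C(\rho+e^{-ck})$ of $q\circ\widetilde\Phi$. Integrate the first approximation against $G$ and the second against $\widehat G$. The coefficient bound and (12) give (10). ∎

### B.4 Choosing the subroutine

Fix small constants $c_*\le c'\le1/10$, specified below. Use Algorithm 3 with $k=\lfloor c'\ell\rfloor$ if
$$
mp\le1,\qquad \ell\ge1/c_*,\qquad e^{-c_*\ell}<\sqrt{x/D},\qquad m\ge\sqrt n.\tag{13}
$$
Otherwise use Algorithm 2. We will use $\ell\le\log n$ and $\lambda/\log n=n^{-1/\ell}$.

If one of the first three conditions fails, Lemma 4 implies the proposition directly. If only the last fails, then $\lambda\ge n^{-1/10}$, $D=n\lambda^2/m\ge n^{3/10}$ and $x\le21\log n$. Hence $\sqrt{x/D}\le Cn^{-1/10}\le Ce^{-c_*\ell}$, and Lemma 4 again suffices.

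Now assume (13). Then $1\le k\le\log n\le m$, $mD\ge n^{4/5}$ and $np\le\sqrt n$. Also,
$$
\pi_k\ge\binom mkp^k(1-p)^m\ge\tfrac14(\lambda/k)^k,\tag{14}
$$
so $\pi_k\ge n^{-1/10}/4$. Choose $c'$ so that the factor $e^{Ck}$ in (10) is at most $n^{1/10}$. The right side of (10) is then at most
$$
C\big(\sqrt{x/(np)}+n^{-1/10}+e^{-ck}\big)\le C\big(\sqrt{x/(np)}+e^{-c_*\ell}\big)
$$
for small enough $c_*$.

Take $\varphi(z)=\sigma(\theta_i^\star-z)$, and apply Lemma 6 with a union bound over $T$. This bounds $|F_{\widehat G}(\theta_i^\star)-\widehat u_i|$ by the same order for all $i\in T$. By the definition of $\bar\theta_i$,
$$
c_0|\bar\theta_i-\theta_i^\star|\le|F_{\widehat G}(\bar\theta_i)-F_{\widehat G}(\theta_i^\star)|\le2|F_{\widehat G}(\theta_i^\star)-\widehat u_i|.
$$
This proves the proposition. ∎

## C Proof of Theorem 2

We construct hypotheses $0,\dots,R$, with $R<m$, under each of which the users are i.i.d. Abilities may be random, since a lower bound averaged over abilities holds for some fixed abilities. Suppose that the one-user divergences from hypothesis 0 satisfy
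$$
n\chi_j^2\le\log(2R),\qquad j\in[R].\tag{15}
$$
The full likelihood ratios then have second moments at most $2R$.

Let $E_0,\dots,E_R$ be disjoint events. If $\mathbb P_0(E_0)>3/4$, some $j\ge1$ has $\mathbb P_0(E_j)<1/(4R)$. Cauchy–Schwarz gives $\mathbb P_j(E_j)\le1/\sqrt2$. Thus every test errs with probability at least $1/4$ under some hypothesis.

Hypothesis $j$ will move item $j$ by at least $c\eta$ and leave the other items fixed. We center the items by a common shift of items and abilities. The differences $\theta_j-\theta_m$ show that the centered vectors remain $c\eta/2$-separated in $\ell_\infty$. So (15) implies a lower bound of order $\eta$.

### C.1 The first term and the restricted bound

Take $R=m-1$ and all abilities zero. Use the item vectors $0$ and $\eta e_j$, with $\eta\le b$. Then $\chi_j^2\le p\eta^2$, so $\eta=b\wedge\sqrt{\log m/(np)}$ satisfies (15).

If single responses are ignored, the factor $p$ becomes $\mathbb P(A_{tj}=1,m_t\ge2)\le p\lambda$. This proves the last claim of the theorem.

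For $mp>1$, the first term of (3) dominates up to a constant. From now on assume $mp\le1$.

### C.2 The calibration term

**Construction.** Put $R=\lfloor L^{1/3}\rfloor$, $k=\lceil e^2\ell\rceil+2$ and $M=k+R$. Items $R+1,\dots,m$ have difficulty zero. The first $R$ items have difficulties in $[b/4,b/2]$, and abilities lie in $[0,b/4]$.

In this subsection, parametrize ability by $x=\sigma(\zeta)$ and a positive difficulty by $y=(1-e^{-\theta})^{-1}$. A zero-difficulty item gives response 1 with probability $1-x$. An item with parameter $y$ gives response 1 with probability
$$
f_y(x)=y-\frac{y(y-1)}{y-x}.
$$
Here $y$ ranges over a fixed interval $[y_-,y_+]\subset(1,\infty)$.

Under hypothesis 0, item $l\in[R]$ has parameter $y_l=y_-+(l-1)(y_+-y_-)/R$. The ability law $G_0$ is uniform on equally spaced points $1/2=x_0<\dots<x_M=\sigma(b/4)$. Under hypothesis $j$, replace $y_j$ by $y_j'=y_j+\eta$, where $\eta\le(y_+-y_-)/(2R)$. We hide this change by altering the ability law.

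Recall the divided difference
$$
g[x_0,\dots,x_M]=\sum_h\frac{g(x_h)}{\prod_{h'\ne h}(x_h-x_{h'})}.
$$
It vanishes on $\mathcal P_{M-1}$ and equals $\prod_h(y-x_h)^{-1}$ for $g(x)=(y-x)^{-1}$. Put $w_j(x)=\prod_{l\in[R]\setminus\{j\}}(y_l-x)$, and define a signed measure on the nodes by
$$
\nu_j(g)=\frac{\prod_h(y_j'-x_h)}{w_j(y_j')}\,(w_jg)[x_0,\dots,x_M].
$$
These two facts and polynomial division give
$$
\nu_j|_{\mathcal P_k}=0,\qquad\nu_j\Big(\frac1{y_l-x}\Big)=0\ \ (l\ne j),\qquad\nu_j\Big(\frac1{y_j'-x}\Big)=1.\tag{16}
$$
We have $|w_j(y_j')|\ge(c/R)^{R-1}$. Also $\prod_{h'\ne h}|x_h-x_{h'}|\ge c^M$, because $h!(M-h)!\ge(M/(2e))^M$. Every atom of $\nu_j$ thus has absolute value at most $e^{C(k+R^2)}$.

Under hypothesis $j$, use the ability law
$$
G_j=G_0+\gamma_j\nu_j,\qquad\gamma_j=\frac{\int(f_{y_j'}-f_{y_j})\,dG_0}{y_j'(y_j'-1)}.
$$
Then $|\gamma_j|\le C\eta$, and (16) gives
$$
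\int f_{y_j'}\,dG_j=\int f_{y_j}\,dG_0.\tag{17}
$$
Require $\eta\le e^{-C'(k+R^2)}$ for a large constant $C'$. This implies the earlier restriction on $\eta$ and makes $G_j$ a probability measure with $1/2\le dG_j/dG_0\le3/2$. It also keeps both response probabilities of item $j$ within a factor $3/2$ of their original values.

**Divergence.** Let $S$ be the set of items that a user answers, and let $\chi_{j,S}^2$ be the divergence given $S$. First suppose $|S|\le k$. Let $g_0(x)$ and $g_j(x)$ be the probabilities of a response pattern at ability $x$ under the two hypotheses. The pattern probability changes by
$$
\int(g_j-g_0)\,dG_0+\gamma_j\nu_j(g_j).\tag{18}
$$
The rational function $g_j$ has polynomial part in $\mathcal P_k$, and simple poles only at the parameters of the items in $S\cap[R]$. By (16), $\nu_j(g_j)$ is its partial fraction coefficient at $y_j'$.

If $j\notin S$, then (18) is zero. If $S=\{j\}$, it is zero by (17). Otherwise, the coefficient is $\pm y_j'(y_j'-1)$ times the other factors of $g_j$ evaluated at $y_j'$. A zero-difficulty factor has absolute value at most $C$, and any other factor at most $CR$. Each pattern has probability at least $c^{|S|}$ under hypothesis 0, so
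$$
\chi_{j,S}^2\le\eta^2C^{|S|}R^{2(|S\cap[R]|-1)}.
$$
The set $S$ has probability at most $p^{|S|}$. Since $R^3\le m$ and $mp\le1$, these sets contribute at most
$$
C\eta^2p\big[(1+Cp)^m(1+CR^2p)^R-1\big]\le C\eta^2mp^2.
$$

For $|S|>k$, the likelihood ratio is at most $9/4$, so $\chi_{j,S}^2\le2$. Put $A=\lambda^{-1}\log n$. Then $A^\ell=n$ and $\ell/\lambda=A/\log A\ge\sqrt A$. Hence
$$
\mathbb P(|S|>k)\le(e\lambda/k)^k\le e^{-k}A^{-k/2}\le e^{-3}/n.
$$
Altogether, $n\chi_j^2\le C\eta^2D+2e^{-3}$.

**Conclusion.** Condition (15) holds for
$$
\eta=\min\big\{c\sqrt{\log(2R)/D},\ e^{-2C'k},\ e^{-2C'R^2}\big\}.
$$
Here $\log(2R)\asymp\log(2L)$ and $e^{-2C'k}\ge ce^{-C\ell}$. Since $R^2\le\log^{2/3}(e+D)$,
$$
e^{-2C'R^2}\ge c(e+D)^{-1/4}\ge c\big(1\wedge\sqrt{\log(2L)/D}\big).
$$
Thus $\eta\ge c\min\{\sqrt{\log(2L)/D},e^{-C\ell}\}$. Taking the larger of this bound and that of Section C.1 proves (3). ∎

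## D Proof of Theorem 3

Write $\varepsilon=\varepsilon_n$. Constants may now also depend on the upper bound for $mp$. The integrand in (4) always lies in $[c,1/4]$, because $c\le P_O'\le P_O(1-P_O)$ on $[-b,b]$.

### D.1 Attaining the constant

We take one likelihood step for each item. Its bias is an analytic function of the starting value, which we remove with anchors.

**Preliminary estimates.** Fix a large integer $\omega$. Set aside three random batches of $\lfloor n/\omega\rfloor$ users each, and call the rest the main batch. Further splits are also random, so each batch's empirical ability distribution converges weakly to $G$ in probability. Terms $O_P$ and $o_P$ may depend on $\omega$, but constants $C$ do not.

Apply Theorem 1 to the first batch, with $\delta\to0$ sufficiently slowly. By (5), its output $\check\theta$ satisfies $\|\check\theta-\theta^\star\|_\infty=O_P(\varepsilon)$.

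Condition (5) also forces $\lambda=n^{-o(1)}$. Indeed, if the first entry is $o(\varepsilon)$, then eventually $\lambda\ge1/\log m$, and $m=O(n)$. If the second is $o(\varepsilon)$, then $\ell\to\infty$. So $mD\ge n^{1-o(1)}$. By (14) and monotonicity in $p$, we have $n\pi_k\to\infty$ for every fixed $k$.

Run Algorithm 3 on the second batch. Letting $k$ and $x$ grow slowly in Lemma 5, and using that $\mathcal H$ is uniformly Lipschitz on $[-a,a]$, gives
$$
\sup_{\varphi\in\mathcal H}\left|\int\varphi\,d(\widehat G-G)\right|=o_P(1).\tag{19}
$$

**The likelihood step.** Divide the items into $\omega$ blocks of nearly equal size, and fix one block $B$. In this subsection, a record $O$ contains only responses outside $B$. Let $\widetilde I_i$ be (4) for these records. A user answers another item of $B$ with probability at most $C/\omega$, so
$$
|\widetilde I_i-I_i|\le C/\omega,\qquad i\in B.\tag{20}
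$$
Let $\widehat P_O$ be $P_O$ computed under $(\check\theta,\widehat G)$, and let $W_O=\widehat P_O'/(\widehat P_O(1-\widehat P_O))$. For $i\in B$, define $Y_i$ and $H_i$ as the respective means of
$$
\psi_{ti}=W_{O_t}(\check\theta_i)\big(X_{ti}-\widehat P_{O_t}(\check\theta_i)\big)\qquad\text{and}\qquad W_{O_t}(\check\theta_i)\widehat P_{O_t}'(\check\theta_i)
$$
over the main users who answer $i$. Both summands are bounded by one in absolute value.

Condition on the split and the preliminary estimates. Let $\mathbb E'$ denote expectation for a uniformly chosen main user, with ability $\zeta$ and record $O$. We claim that, uniformly in $i\in B$, each of
$$
\mathbb E'[W_O(\check\theta_i)\sigma'(\theta_i^\star-\zeta)],\qquad\mathbb E'[W_O(\check\theta_i)\widehat P_O'(\check\theta_i)],\qquad\mathbb E'\psi_{ti}^2\tag{21}
$$
equals $\widetilde I_i+o_P(1)$.

To see this, fix $h$ and consider records with at most $h$ responses. By Bayes' formula, $\widehat P_O$ and $\widehat P_O'$ are ratios of integrals of functions in $\mathcal H$, with denominators at least $c^h$. By (19) and the accuracy of $\check\theta$, their values at $\check\theta_i$ are uniformly within $o_P(1)$ of $P_O(\theta_i^\star)$ and $P_O'(\theta_i^\star)$. After this replacement, the conditional expectations given $\zeta$ are uniformly bounded and Lipschitz in $\zeta$. We may therefore replace the main batch's ability distribution by $G$. Longer records have probability at most $mp/h$. With all replacements made, each expression in (21) equals $\widetilde I_i$. Letting $h\to\infty$ proves the claim.

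Define the bias function
$$
\beta(s)=\mathbb E'\big[W_O(s)(\sigma(s-\zeta)-\widehat P_O(s))\big].
$$
It is the same for all items in $B$. Put $\xi_i=Y_i-\mathbb E'\psi_{ti}$. Taylor expansion, (21) and Lemma 6 give, uniformly in $i\in B$,
$$
Y_i=\beta(\check\theta_i)+\widetilde I_i(\theta_i^\star-\check\theta_i)+\xi_i+o_P(\varepsilon),\qquad H_i=\widetilde I_i+o_P(1).\tag{22}
$$

We have $\xi_i=\sum_tA_{ti}(\psi_{ti}-\mathbb E'\psi_{ti})/\sum_tA_{ti}$. The numerator has independent bounded summands, total mean zero, and variance at most $np(\widetilde I_i+o_P(1))$. The denominator is $(1-3/\omega+o_P(1))np$ uniformly in $i$. Apply Bernstein's inequality with exponent $\log m+\sqrt{\log m}=o(np)$. With probability tending to one,
$$
|\xi_i|\le(1+C/\omega)\sqrt{2\widetilde I_i}\,\varepsilon\quad\text{for all }i\in B.\tag{23}
$$

**Removing the bias.** For $s\in\Omega$ and $|z|\le a$, both $\Re\sigma(s-z)$ and $\Re\sigma(z-s)$ are at least $c$. Thus $\widehat P_O$ and $1-\widehat P_O$ stay away from zero on $\Omega$, and $\beta/C\in\mathcal H$. By Bernstein's theorem, $\beta$ is within $\varepsilon^2$ of a polynomial of degree $r=\lceil C\log(1/\varepsilon)\rceil$ on $[-a,a]$.

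Choose an anchor set $T\subset B$ of degree $r$ for the points $\check\theta_i$, $i\in B$. Then $\log|T|=O(\log\log n)=o(\log m)$, so Lemma 6 gives $\max_{i\in T}|\xi_i|=o_P(\varepsilon)$.

Estimate the anchors on the third batch by Proposition 1, with $\delta\to0$ slowly. If the minimum in (5) is its first entry, then eventually $D\ge\varepsilon^{-2}$ and $|T|\le CL^2$. In either case, $\max_{i\in T}|\bar\theta_i-\theta_i^\star|=o_P(\varepsilon)$. By (22), the observable values
$$
y_i=Y_i-H_i(\bar\theta_i-\check\theta_i),\qquad i\in T,
$$
equal $\beta(\check\theta_i)+o_P(\varepsilon)$ uniformly. Their fit $\widehat q$ from Lemma 2 satisfies $\max_{i\in B}|\widehat q(\check\theta_i)-\beta(\check\theta_i)|=o_P(\varepsilon)$.

Return
$$
\widehat\theta_i=\check\theta_i+\frac{Y_i-\widehat q(\check\theta_i)}{H_i}.
$$
By (22) and (23), $\widehat\theta_i-\theta_i^\star=\xi_i/\widetilde I_i+o_P(\varepsilon)$ uniformly over the finitely many blocks. Combine (20) and (23), and take $\omega$ large in terms of $\tau$. ∎

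### D.2 Optimality of the constant

Fix a set $T$ of $\lceil m/\log m\rceil$ items, and put $h_i=(1-\tau/2)\sqrt{2/I_i}\,\varepsilon$. Set $\theta_i=\theta_i^\star\pm h_i$ on $T$, with independent uniform signs, and leave the other items unchanged. Every such $\theta$ meets the requirements of part (b). An estimator with the accuracy stated there recovers all the signs.

Reveal the design, all responses outside $T$, and the ability of every user who answers at least two items of $T$. The law of this information does not depend on the signs. Given this information and the signs, the responses on $T$ are independent Bernoulli variables with means $P_t(\theta_i)$. Here $P_t=\sigma(\cdot-\zeta_t)$ if the ability is revealed, and $P_t=P_{O_t}$ otherwise.

The conditional information for item $i$ is
$$
V_i=\sum_tA_{ti}\frac{P_t'(\theta_i^\star)^2}{P_t(\theta_i^\star)(1-P_t(\theta_i^\star))}.
$$
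Its mean is $np(I_i+O(|T|p))$, and $|T|p\to0$. By Bernstein's inequality, $V_i=(1+o(1))npI_i$ uniformly on $T$ with probability tending to one. We work on this event.

Let $Q_i^+,Q_i^-,Q_i^0$ be the conditional laws of the responses to item $i$ at $\theta_i^\star+h_i$, $\theta_i^\star-h_i$ and $\theta_i^\star$. By Taylor expansion, under $Q_i^0$ each of $\log(dQ_i^\pm/dQ_i^0)$ has variance $O(\log m)$ and mean
$$
-(1+o(1))V_ih_i^2/2=-(1+o(1))(1-\tau/2)^2\log m.
$$
By Chebyshev's inequality, both likelihood ratios exceed $m^{-1+\tau/2}$ with $Q_i^0$-probability at least $1/2$, for large $n$. The Bayes error for sign $i$ is therefore
$$
\frac12\int\min(dQ_i^+,dQ_i^-)\ge\frac14m^{-1+\tau/2}.
$$
The conditional experiments are independent. Hence the probability of recovering all signs is at most $\exp(-|T|m^{-1+\tau/2}/4)+o(1)\to0$. Some deterministic choice of signs has no larger success probability. ∎

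## E Auxiliary lemmas

**Lemma 6 (Subsample means).** *Let $(A_t,Y_t)$, $t\in[n]$, be independent, with $A_t\sim\mathrm{Bernoulli}(\pi)$ and $|Y_t|\le1$. Put $\mu=n^{-1}\sum_t\mathbb E[Y_t\mid A_t=1]$. For $x>0$, with probability at least $1-3e^{-x}$,*
$$
\left|\frac{\sum_tA_tY_t}{\sum_tA_t}-\mu\right|\le C\sqrt{\frac x{n\pi}},
$$
*where $C$ is universal.*

*Proof.* The claim is trivial if $x>n\pi/8$. Otherwise, Chernoff's bound gives $\sum_tA_t\ge n\pi/2$ except with probability $e^{-x}$. The sum $\sum_tA_t(Y_t-\mu)$ has mean zero, independent terms bounded by two, and variance at most $4n\pi$. Bernstein's inequality completes the proof. ∎

**Lemma 7 (Sums over pairs).** *Let $S=\sum_{i\ne j}f_{ij}N_{ij}$ with fixed $0\le f_{ij}\le B$, and let $\mu=\mathbb ES$. For $x>0$,*
$$
\mathbb P\big(|S-\mu|>4\sqrt{B\mu x}+8Bx\big)\le2e^{-x}.
$$

*Proof.* Generate the data of user $t$ from $m_t\sim\mathrm{Bin}(m,p)$, an independent uniform permutation of the items, and independent uniform marks. Pair consecutive entries of the permutation, and use the $h$th mark to generate the responses of pair $h$. The user's contribution is $S_t=\sum_{h\le\lfloor m_t/2\rfloor}\phi_h$, with $0\le\phi_h\le B$.

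Assume $\mu_t=\mathbb ES_t>0$. By exchangeability, for any function $g$,
$$
\mathbb E[S_tg(S_t)]=\mathbb E\big[\lfloor m_t/2\rfloor\phi_1g(S_t)\big]=\mu_t\,\mathbb Eg(S_t').
$$
Here $S_t'$ is obtained by tilting the law of $m_t$ by $\lfloor m_t/2\rfloor$, and independently tilting the first pair and its mark by $\phi_1$.

The weight $\lfloor k/2\rfloor$ is nondecreasing, and $\lfloor k/2\rfloor/(k(k-1))$ is nonincreasing for $k\ge2$. So the tilted count $m_t'$ lies stochastically between $m_t$ and $2+\mathrm{Bin}(m-2,p)$. Quantile coupling gives $m_t\le m_t'\le m_t+2$, which adds at most one pair. Two transpositions place the tilted first pair in the permutation and leave the remaining order uniform. They change at most three pairs. Thus we can couple the variables so that $|S_t'-S_t|\le4B$.

It follows that the derivative of $\log\mathbb Ee^{sS_t}$ lies between $\mu_te^{-4B|s|}$ and $\mu_te^{4B|s|}$. Integrating and summing over the independent users gives
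$$
\log\mathbb Ee^{s(S-\mu)}\le4B\mu s^2\qquad\text{for }|s|\le1/(4B).
$$
Chernoff's bound gives the result. ∎
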